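# Optimal Randomized Semi-Supervised Clustering with an Unknown Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many random pairwise comparisons are needed to cluster partially labeled data when similarity is an unknown function of hidden features. The features have intrinsic dimension $d$, and each of the $n$ items is compared with $\alpha$ others on average. A fraction $\rho<1$ of the measurements are unmarked outliers, and the others have finite precision. In the limit of large $n$ and then high precision, the minimax excess error over the Bayes classifier that sees the features is exactly $(1-1/q)(1-\psi)$, where $q$ is the number of clusters. Here $\psi=0$ if $(1-\rho)\alpha$ is below the $d$-orientability threshold of random graphs. Above that threshold, $\psi$ is the relative size of the $(d+1)$-core of the graph of valid measurements. A single algorithm attains this error from any positive fraction of labels, without knowing the similarity function, the data distribution, $d$ or $\rho$. It is not computationally efficient.

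## 1 Introduction

Many clustering methods access $n$ items $x_1,\dots,x_n$ only through their similarities $s(x_i,x_j)$. When there are too many pairs to evaluate, one can compare $O(n)$ pairs chosen at random and use a few known labels to guide the classification. The basic question is how much accuracy is lost by doing so.

Saade, Krzakala, Lelarge and Zdeborová [1] studied this question in the labeled stochastic block model [2], where the law of a similarity depends only on the two cluster labels. They proved that the error of a non-backtracking iteration decays exponentially in the number $\alpha$ of comparisons per item. They also pointed out that none of their datasets follows this model, because actual similarities depend on latent features such as the position of a point within its cluster. On such data they observed that a handful of comparisons per item nearly reaches the limiting accuracy, and they singled out the speed of this convergence as the quantity of interest. This raises two questions.

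The first is how large $\alpha$ must be to come within a given distance of the best possible error. General latent-variable models can be estimated when $\alpha$ grows with $n$ [3, 4]. For bounded $\alpha$ and low-rank similarities, there are error bounds of order $\alpha^{-1/2}\log\alpha$ [5] and thresholds for spectral detection [6]. The closest sharp results come from rigidity theory. Kasiviswanathan, Moore and Theran [7] for $d=2$, and Peled [8] for all $d$, showed that random distances between generic points of $\mathbb R^d$ start to rigidify a positive fraction of the points at the $d$-orientability threshold $c_d$ of [9, 10]. These results concern infinitesimal motions that preserve exact Euclidean distances. They do not give unique reconstruction or tolerance to noise.

The second question is what it costs not to know the model. In practice, the geometry of the data and the way it determines similarity are unknown, and some measurements are simply wrong. Outliers have been analyzed for known difference measurements at logarithmic degree [11].

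We answer both questions by computing the minimax error exactly. It depends on the data only through the intrinsic dimension and the number of clusters. Not knowing the model costs nothing, and an unmarked outlier costs no more than a missing measurement. The similarity need not have finite rank or any algebraic structure.

Our main tool is an entropy chain rule that holds on a random graph even along orientations with cycles. Its proof is a first moment count, in the spirit of [5] and of the entropy inequalities of [12, 13]. We also use the analysis of Bayesian mixtures in [14] and the information telescoping argument of [15].

## 2 Algorithm and guarantee

### 2.1 Algorithm

The input is a graph $G=([n],E)$, measurements $(y_{ij})_{(ij)\in E}$ in a finite set $\mathcal Y$, and the labels $\sigma_i\in[q]$ of the items in a set $\mathcal L$. We fit a labeled block model with many more blocks than clusters.

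Let $Q=\lfloor n^{1/3}\rfloor$. Draw a distribution $\theta$ on $[Q]$, distributions $\theta_b$ on $[q]$, and distributions $\theta_{bb'}=\theta_{b'b}$ on $\mathcal Y$, independently and uniformly from their simplices. For $A\subset[n]$, put

$$\mathbb M(y,\sigma_A)=\mathbb E_\theta\sum_{b\in[Q]^n}\ \prod_{i\in[n]}\theta(b_i)\prod_{i\in A}\theta_{b_i}(\sigma_i)\prod_{(ij)\in E}\theta_{b_ib_j}(y_{ij}).$$

> **Algorithm 1** (Block model mixture)
> 1. **Draw** $k$ uniformly from $\{0,\dots,|\mathcal L|-1\}$, and a uniform subset $A\subset\mathcal L$ of size $k$.
> 2. **Output**, for each $i\notin\mathcal L$, a label $\hat\sigma_i$ maximizing $\mathbb M(y,\sigma_A,\sigma_i=\cdot)$.

### 2.2 Model and guarantee

A *problem* consists of a complete separable metric space $\mathcal X$, a continuous symmetric function $s:\mathcal X^2\to[-1,1]$, and a law on $\mathcal X\times[q]$ with first marginal $\mu$. The pairs $(x_i,\sigma_i)$ are i.i.d. from this law. Independently, $G\sim\mathcal G(n,\alpha/n)$ and $\mathcal L$ is a uniform set of $\lfloor\eta n\rfloor$ items, where $0<\eta<1$.

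Measurements lie in $\mathcal Y=\delta\mathbb Z\cap[-2,2]$, for a precision $\delta\in(0,1]$ that does not depend on $n$. Each pair is independently an *outlier* with probability $\rho<1$, and is *valid* otherwise. Given the items, labels and these marks, the $y_{ij}$ are independent, with laws depending symmetrically on $(x_i,x_j)$ and on the mark. We assume only that:

- a valid measurement satisfies $|y_{ij}-s(x_i,x_j)|\le\delta$;
- an outlier takes no value with probability more than $D\delta$, for a fixed $D\geq1$.

Neither the marks nor the features $x_i$ are observed.

Write $\mathrm{err}$ for the probability of misclassifying a uniformly chosen unlabeled item. The errors of the best classifier that sees $x_i$ and of the best constant guess are

$$R_*=\mathbb E\big[1-\max_\sigma\mathbb P(\sigma_1=\sigma\mid x_1)\big],\qquad R_0=1-\max_\sigma\mathbb P(\sigma_1=\sigma).$$

Every algorithm has $\mathrm{err}\ge R_*$.

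We measure dimension by the number of known landmarks that nearly determine an item. Suppose first that $\mathcal X$ is compact. A *$\delta$-partition* is a finite Borel partition into cells of diameter at most $\delta$, such that $s$ varies by at most $\delta$ on each product of two cells. We identify each cell with one of its points, write $a_i$ for the cell of $x_i$, and set $\kappa(a,a')=\delta\lfloor s(a,a')/\delta\rfloor$. Consider two conditions.

**(H1)** If $x\neq x'$, then $\mu\{z:s(x,z)=s(x',z)\}=0$.

**(H2)** There is $C_0$ such that every $\delta$ admits a $\delta$-partition for which, with $x_0,\dots,x_d$ i.i.d. from $\mu$,
$$H\big(a_0\mid a_1,\dots,a_d,\ \kappa(a_0,a_1),\dots,\kappa(a_0,a_d)\big)\le C_0.$$

A problem belongs to $\mathcal P_d$ if there are compact sets of measure arbitrarily close to $1$ such that (H1) and (H2) hold after conditioning $\mu$ on each of them. There is no condition on the labels.

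**Proposition 1.** *A problem belongs to $\mathcal P_d$ in each of the following cases.*

*(a) $\mathcal X$ is a finite disjoint union of connected real-analytic manifolds of dimension at most $d$, $\mu$ has a density, $s$ is analytic, and (H1) holds.*

*(b) $\mathcal X$ is compact, $s$ is Lipschitz, and there are $C,\gamma>0$ and $d_0<\gamma d$ with the following properties. A ball of radius $R\geq r$ contains at most $C(R/r)^{d_0}$ points at mutual distance at least $r$. For $x\ne x'$ and $t>0$, we have $\mu\{z:|s(x,z)-s(x',z)|\le t\,\mathrm{dist}(x,x')\}\le Ct^\gamma$.*

For a connected manifold, (H1) just says that $s(x,\cdot)\ne s(x',\cdot)$. Case (a) thus covers the Gaussian blobs of [1]. It also covers the Gaussian kernel on any connected $d$-dimensional analytic submanifold of a Euclidean space of any dimension, and cosine similarity on such a submanifold of a sphere. Case (b) allows fractal data and nonsmooth similarities.

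Throughout, $d\ge2$, and $\beta=(1-\rho)\alpha$ is the mean number of valid measurements per item. Let $\phi$ be the largest solution in $[0,1]$ of the first equation below, and define $\psi$ by the second:

$$\phi=\mathbb P(\mathrm{Poi}(\beta\phi)\ge d),\qquad \psi=\mathbb P(\mathrm{Poi}(\beta\phi)\ge d+1).\tag{1}$$

The orientability threshold $c_d$ is the value of $\beta$ at which $\beta\phi^2/2=d\psi>0$. We define $\phi_d(\beta)$ and $\psi_d(\beta)$ by (1) for $\beta>c_d$, and **set both to zero for $\beta<c_d$**. We always assume $\beta\ne c_d$.

**Theorem 1.** *For every problem in $\mathcal P_d$ and every $\eta\in(0,1)$, algorithm 1 achieves*

$$\limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \mathrm{err}\ \le\ \psi_d(\beta)\,R_*+\big(1-\psi_d(\beta)\big)R_0 .$$

Above $c_d$, $\psi_d(\beta)$ is the fraction of items in the $(d+1)$-core of the valid graph, its largest subgraph of minimum degree at least $d+1$. The bound is therefore the error one would get by being handed the true features of all these items. The proof is in section 4.

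### 2.3 Matching lower bounds

In the next two theorems, outliers are independent of the items, and the algorithm may know the problem, the measurement laws and the marks. A labeling is *balanced* if $\sigma_i$ is a function of $x_i$ and is uniform on $[q]$, so that $R_*=0$ and $R_0=1-1/q$.

**Theorem 2.** *For every $\eta\in(0,1)$ and $\epsilon>0$, there is a finite family of problems in $\mathcal P_d$ with balanced labelings such that, for every $\delta$ and every algorithm, the error averaged over the family satisfies*
$$\liminf_{n\to\infty}\ \mathrm{err}\ \ge\ (1-1/q)\big(1-\psi_d(\beta)\big)-\epsilon .$$

Theorems 1 and 2 give our main result. With the supremum also taken over the measurement laws,

$$\boxed{\ \inf_{\text{algorithms}}\ \sup_{\mathcal P_d}\ \limsup_{\delta\to0}\ \limsup_{n\to\infty}\ (\mathrm{err}-R_*)=\Big(1-\frac1q\Big)\Big(1-\psi_d\big((1-\rho)\alpha\big)\Big).\ }\tag{2}$$

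One has $c_2\approx3.588$, $c_3\approx5.755$, and $c_d<2d$ in general. For two clusters in dimension two without outliers, (2) equals $1/2$ below $\alpha=c_2$. It then jumps to about $0.25$, and is about $0.034$ at $\alpha=6$. Since $1-\psi_d(\beta)\sim\beta^de^{-\beta}/d!$, a small excess error $\epsilon$ costs

$$\alpha=\frac{\log(1/\epsilon)+d\log\log(1/\epsilon)+O(1)}{1-\rho}.$$

Theorem 2 uses a specially chosen similarity. The location of the threshold, however, is the same for every analytic geometry.

**Theorem 3.** *Let $(\mathcal X,\mu,s)$ be as in proposition 1(a), with all components of dimension exactly $d$, and let $\mu$ have compact support and bounded density. For every $\epsilon>0$ and every small enough $\eta>0$, there is a finite family of balanced labelings such that, for every $\delta$ and every algorithm, the error averaged over the family satisfies*
$$\liminf_{n\to\infty}\ \mathrm{err}\ \ge\ (1-1/q)\big(1-\phi_d(\beta)\big)-\epsilon .$$

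Thus, with few labels and $\beta<c_d$, each such geometry has cluster shapes on which no algorithm beats chance by more than $\epsilon$. For $\beta>c_d$, algorithm 1 beats chance by a fixed margin on every balanced labeling.

These results are statistical. Direct evaluation of algorithm 1 takes time $\exp(O(n\log n))$, and we make no claim about efficient algorithms. We also do not determine the error at a fixed, large noise level.

## 3 Entropy and orientations

Logarithms are natural, and $h_2$ is the binary entropy. Constants denoted $C,C_1,\dots$ never depend on $\delta$ or $n$. How large $n$ must be may depend on $\delta$.

The three numbers $\kappa(a_i,a_j)$, $\tilde y_{ij}:=\delta\lfloor s(x_i,x_j)/\delta\rfloor$ and a valid $y_{ij}$ are within $3\delta$ of each other. **Each therefore determines the others up to $7$ possibilities.**

### 3.1 A chain rule with cycles

Let $a_i$ be i.i.d. with law $\mu$ on a finite set $\mathcal A$. Let $\kappa$ be a symmetric function on $\mathcal A^2$, and let $g_1,g_2,g_3$ be functions on $\mathcal A$. Put

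$$H_{t,k}=H\big(a_0\mid g_t(a_0),\,a_1,\dots,a_k,\,\kappa(a_0,a_1),\dots,\kappa(a_0,a_k)\big).$$

**Lemma 1.** *Let $G\sim\mathcal G(n,p)$ be independent of $a$, with $np\le\alpha$. As a function of $G$, choose a set $V\subset[n]$. For each $v\in V$, choose also a type $t_v\in\{1,2,3\}$ and a list $N_v$ of $k_v\le d$ neighbors in $V$, with no edge used twice. Let $O$ consist of all $g_{t_v}(a_v)$ and $\kappa(a_v,a_w)$ for $v\in V$, $w\in N_v$. Then, for large $n$,*
$$H(a_V\mid G,O)\le\mathbb E\sum_{v\in V}H_{t_v,k_v}+Cn,$$
*where $C$ depends only on $\alpha$ and $d$.*

If the arrows from $N_v$ to $v$ formed no cycle, this would follow from the usual chain rule. The point is that cycles cost an amount independent of $|\mathcal A|$.

*Proof.* Let $a'$ be a conditionally independent copy of $a$ given $(G,O)$. Put $z_v=(a_v,a'_v)$ for $v\in V$, and $z_v=*$ otherwise. Let $p_{t,k}$ be the conditional law appearing in $H_{t,k}$, and define

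$$W_{t,k}(z_0\mid z_1,\dots,z_k)=\mu(a_0)\;p_{t,k}\big(a_0'\mid g_t(a_0),\,a'_1,\dots,a'_k,\,\kappa(a_0,a_1),\dots,\kappa(a_0,a_k)\big).$$

We set this to zero if it is undefined or if an argument is $*$. Give the vertices outside $V$ a fourth type, with $k=0$ and $W_{4,0}(z_0)=\mathbf 1(z_0=*)$. Every kernel has total mass at most $1$ in $z_0$. Define

$$\Xi(G)=\sum_{(t,N)}\sum_z\prod_{v\in[n]}W_{t_v,k_v}(z_v\mid z_{N_v}),$$

where the first sum is over all choices of types and lists that use distinct edges of $G$.

Given $G$, both $a$ and $a'$ are i.i.d., and they produce the same $O$. Hence $\mathbb E[-\log W_{t_v,k_v}(z_v\mid z_{N_v})\mid G]=H(\mu)+H_{t_v,k_v}$ for $v\in V$. Also,
$$H(z\mid G)=\mathbb E|V|\,H(\mu)+H(a_V\mid G,O).$$
The inequalities of Gibbs and Jensen now give

$$H(a_V\mid G,O)\le\mathbb E\sum_{v\in V}H_{t_v,k_v}+\log\mathbb E\,\Xi(G).$$

Distinct edges are present independently, so $\mathbb E\,\Xi(G)\le\sum_z\prod_v w_z(z_v)$, where

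$$w_z(\cdot)=\sum_{t,k}(\alpha/n)^k\sum_{j_1,\dots,j_k\in[n]}W_{t,k}(\cdot\mid z_{j_1},\dots,z_{j_k}).$$

The function $w_z$ depends only on the empirical distribution of $z$, and its total mass is at most $B=4\sum_{k\le d}\alpha^k$. The configurations with a given empirical distribution thus contribute at most $B^n$. It follows that $\mathbb E\,\Xi(G)\le(n+1)^{|\mathcal A|^2+1}B^n$. ∎

### 3.2 Orientations

Let $\Gamma$ be a graph on $[n]$, possibly with loops. Put $f(U)=e(U)-d|U|$, where $e(U)$ counts the edges inside $U$, and let $\mathrm{ex}(\Gamma)=\max_Uf(U)$. Since $f$ is supermodular, its maximizers are closed under union and intersection. Let $S(\Gamma)$ be the largest one. From now on, "core" means $(d+1)$-core.

We use two known facts about $\Gamma\sim\mathcal G(n,p)$ with $np\to\beta$. Both hold in probability and in mean.

- For $\beta>c_d$, the core has $(\psi_d(\beta)+o(1))n$ vertices and $(\beta\phi_d(\beta)^2/2+o(1))n$ edges [16].
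- By Hall's theorem, $\mathrm{ex}(\Gamma)$ is the least number of edges left over when edges are assigned to endpoints, at most $d$ to each vertex. Theorem 2 of [17], with $(h,\ell,k)=(2,1,d)$, gives

$$\frac{\mathrm{ex}(\Gamma)}n\to\max_{0\le x\le1}\Big[\frac\beta2\,\mathbb P(\mathrm{Poi}(\beta x)\ge d)^2-d\,\mathbb P(\mathrm{Poi}(\beta x)>d)\Big]=\frac\beta2\phi_d(\beta)^2-d\,\psi_d(\beta).\tag{3}$$

Away from $c_d$, the derivative of (3) in $\beta$ is $\phi_d(\beta)^2/2$. This follows from (1) and the identity $\xi\,\mathbb P(\mathrm{Poi}(\xi)=d-1)=d\,\mathbb P(\mathrm{Poi}(\xi)=d)$.

**Lemma 2.**

*(i) Each vertex of $S(\Gamma)$ can be assigned $d$ of its edges inside $S(\Gamma)$, with no edge assigned twice.*

*(ii) If $U$ is a maximizer or the core, all edges not inside $U$ can be assigned to endpoints outside $U$, at most $d$ to each vertex.*

*(iii) Adding an edge can only enlarge $S(\Gamma)$. It raises $\mathrm{ex}$ by one if the edge lies inside $S(\Gamma)$, and leaves $\mathrm{ex}$ unchanged otherwise. In the first case, for simple graphs, the edge belongs to the new core.*

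*(iv) If $\Gamma\sim\mathcal G(n,p)$ and $np\to\beta$, then $\mathbb E(|S(\Gamma)|/n)^2\to\phi_d(\beta)^2$.*

*Proof.* Write $S=S(\Gamma)$. For $A\subset S$, the inequality $f(S\setminus A)\le f(S)$ says that at least $d|A|$ edges inside $S$ touch $A$. Hall's theorem gives (i).

For a maximizer $U$ and a set $A$ disjoint from it, $e(U\cup A)-e(U)\le d|A|$. Hall's theorem gives (ii). For the core, delete vertices of degree at most $d$ one at a time, assigning to each its remaining edges.

For (iii), let $f'$ and $S'$ refer to the graph with the new edge. Then
$$f'(S\cup S')-f'(S')\ge f(S\cup S')-f(S')\ge f(S)-f(S\cap S')\ge0,$$
so $S\subset S'$. The maximum rises exactly when some old maximizer contains the edge. In that case an inclusion-minimal maximizer of $f'$ contains the edge, and by minimality it has minimum degree at least $d+1$.

For (iv), part (iii) shows that the derivative of $\mathbb E\,\mathrm{ex}(\Gamma)/n$ with respect to $np$ is
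$$n^{-2}\sum_{\text{pairs }e}\mathbb P\big(e\subset S(\Gamma-e)\big)=\tfrac12\mathbb E(|S(\Gamma)|/n)^2+O(1/n),$$
and that this derivative is nondecreasing. Derivatives of convergent convex functions converge wherever the limit is differentiable, so (3) gives the claim. ∎

## 4 Proof of theorem 1

We first show that algorithm 1 is almost as good as any procedure that knows the model and receives a short hint. We then build a hint that locates almost all items of the core.

### 4.1 Short hints are free

Let $\omega$ be auxiliary randomness, independent of the data. A *hint* is a discrete random variable $Z$ such that $\mathcal L$ is independent of $(G,x,\sigma,y,\omega,Z)$.

**Lemma 3.** *Suppose $H(Z\mid G)\le\epsilon n$, and let $\tilde\sigma_i$ be any functions of $(G,y,\omega,Z)$. Then algorithm 1 has*
$$\mathrm{err}\le\frac1n\sum_i\mathbb P(\tilde\sigma_i\ne\sigma_i)+\sqrt{2\epsilon/\eta}+o(1).$$

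*Proof.* Fix a finite partition of $\mathcal X$, and let $b_i$ be the part containing $x_i$. Let $\theta^0$ be the block model given by the true laws of $b_1$, of $\sigma_1$ given $b_1$, and of $y_{12}$ given $(b_1,b_2)$.

The uniform mixture of i.i.d. laws on $k$ symbols gives each word of length $m$ at least $(m+1)^{-k}$ times its probability under any one of these laws. Applying this to each simplex gives $\mathbb M\ge e^{-O(Q^2\log n)}\,\mathbb P_{\theta^0}$. By data processing,

$$\mathrm{KL}\big(\mathbb P(y,\sigma\mid G)\,\|\,\mathbb M\big)\le n\,I(\sigma_1;x_1\mid b_1)+|E|\,I(y_{12};x_1,x_2\mid b_1,b_2)+o(n).$$

Both informations tend to zero along refining partitions that generate the Borel sets, by martingale convergence. The left side therefore has expectation $o(n)$.

List $\mathcal L$ in random order as $i_1,i_2,\dots$, and condition on this list. Let $P_k$ be the true law of $\sigma_{i_{k+1}}$ given $G,y,\omega,Z,\sigma_{i_1},\dots,\sigma_{i_k}$. Let $\mathbb M_k$ be its law under $\mathbb M$ given $y,\sigma_{i_1},\dots,\sigma_{i_k}$. The chain rule gives

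$$\sum_{k<|\mathcal L|}\mathbb E\,\mathrm{KL}(P_k\|\mathbb M_k)\le\mathbb E\log\frac{\mathbb P(\sigma_{\mathcal L}\mid G,y)}{\mathbb M(\sigma_{\mathcal L}\mid y)}+H(Z\mid G)\le\epsilon n+o(n).$$

Maximizing $\mathbb M_k$ instead of $P_k$ increases the error by at most $\|P_k-\mathbb M_k\|_1\le\sqrt{2\,\mathrm{KL}(P_k\|\mathbb M_k)}$. Maximizing $P_k$ is at least as good as using $\tilde\sigma_{i_{k+1}}$. Finally, for uniform $k$, the pair $(\{i_1,\dots,i_k\},i_{k+1})$ has the law of the set $A$ of algorithm 1 together with a random unlabeled item. Averaging over $k$ and using Jensen's inequality proves the lemma. ∎

The hint is provided by the following statement.

**Proposition 2.** *Let $\mathcal X$ be compact and satisfy (H1) and (H2). Let $G\sim\mathcal G(n,p)$ with $np\to\alpha$ and $\beta>c_d$. Fix $\epsilon,r>0$. For small enough $\delta$ and then large enough $n$, there is a hint with $H(Z\mid G)\le\epsilon n$ such that $(G,y,\omega,Z)$ determines a set of decoded items $v$ and points $\hat x_v$ with $\mathrm{dist}(\hat x_v,x_v)\le r$. In expectation, at most $\epsilon n$ items of the core of the valid graph are not decoded.*

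We prove it in the next two subsections. Let $\epsilon_1>0$ be small, and define marks and measurements for all pairs, whether or not they are edges.

### 4.2 Short lists of candidates

Use $\omega$ to color the edges independently and uniformly from $\mathbb Z/J\mathbb Z$, and to order each color class at random. Fix a color $j$. Let $G_j$ consist of the edges whose color is neither $j$ nor $j+1$, and let $S_j=S(\text{valid part of }G_j)$. By lemma 2(iv) and continuity of $\phi_d$ above $c_d$, we can fix $J$ so that, for large $n$,

$$\mathbb E(|S_j|/n)^2\ge\phi_d(\beta)^2-\epsilon_1.\tag{4}$$

Let $\Omega$ consist of the marks on $G_j$ and the cells $(a_v)_{v\in S_j}$. Apply lemma 1 to the valid part of $G_j$, with $V=S_j$, constant functions $g_t$, and the assignment of lemma 2(i). By (H2), each vertex contributes at most $C_0$. Describing the marks and passing from $y$ to $\kappa$ costs at most $\log14$ per edge. Hence

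$$H(\Omega\mid G_j,y_{G_j})\le C_1n.\tag{5}$$

Extend the ordered list of edges of color $j+1$ to a uniformly random ordering $e_1,e_2,\dots$ of all pairs outside $G_j$. Put $\ell=\lfloor\alpha n/(4J)\rfloor$. With probability $1-o(1)$, the first $\ell$ pairs have color $j+1$, and their measurements are observed. Otherwise we take all the lists below to be empty, which affects our probability bounds by $o(1)$.

Let $\mathcal F_k$ consist of $G_j$, the pairs $e_1,\dots,e_k$, and the measurements on all of these. By (5) and the chain rule, we can fix $k<\ell$ with

$$I(y_{e_{k+1}};\Omega\mid\mathcal F_k,e_{k+1})\le C_1n/\ell.$$

Call a pair *unused* if it is outside $G_j\cup\{e_1,\dots,e_k\}$. For an unused pair $vw$, let $P_{vw}$ be the law of $y_{vw}$ given $\mathcal F_k$. Write $[c]$ for the set of seven points of $\delta\mathbb Z$ within $3\delta$ of $c\in\delta\mathbb Z$.

If $v,w\in S_j$, the law of $y_{vw}$ given $(\mathcal F_k,\Omega)$ puts mass at least $1-\rho$ on $[\kappa(a_v,a_w)]$. Its divergence from $P_{vw}$ is thus at least $-(1-\rho)\log P_{vw}[\kappa(a_v,a_w)]-\log2$. So, for a uniform unused pair $vw$,

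$$\mathbb E\Big[\mathbf 1(v,w\in S_j)\log\frac1{P_{vw}[\kappa(a_v,a_w)]}\Big]\le C_2.\tag{6}$$

Choose landmarks $w_1,\dots,w_d$ independently and uniformly in $S_j$, or arbitrarily if $S_j$ is empty. **Put their names and cells in the hint.** With $p_d$ the conditional law in (H2), define

$$\chi_v(a)=7^{-d}\,p_d\big(a\mid (a_{w_i})_{i\le d},\,(\kappa(a,a_{w_i}))_{i\le d}\big)\prod_{i=1}^dP_{vw_i}[\kappa(a,a_{w_i})].$$

Set $\chi_v(a)=0$ where this is undefined. Grouping the cells $a$ by the values $\kappa(a,a_{w_i})$ shows that $\sum_a\chi_v(a)\le1$.

Take $v$ uniform in $[n]$. Consider the event that $v\in S_j$, that $|S_j|\ge\epsilon_1n$, that $v,w_1,\dots,w_d$ are distinct, and that all pairs $vw_i$ are unused. On this event, the law of each pair $vw_i$ is at most $1/\epsilon_1$ times the law used in (6). Moreover, the event and the indices are independent of the features. So the expectation of $\log(1/\chi_v(a_v))$ restricted to this event is at most
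$$C_3=d\log7+C_0+dC_2/\epsilon_1.$$

Put $M=\lceil e^{C_3/\epsilon_1}\rceil$ and $\Lambda_v^j=\{a:\chi_v(a)\ge1/M\}$. We have $\mathbb P(v\in S_j,\ |S_j|<\epsilon_1n)\le\epsilon_1$. Markov's inequality then gives, for large $n$,

$$|\Lambda_v^j|\le M,\qquad\mathbb P\big(v\in S_j,\ a_v\notin\Lambda^j_v\big)\le3\epsilon_1.\tag{7}$$

The list size $M$ does not depend on $\delta$, and the lists $\Lambda^j_v$ were built without the edges of color $j$.

### 4.3 From lists to positions

We propagate positions along edges, using the lists to prevent errors from accumulating. Put

$$\zeta(r',\tau)=\sup_{\mathrm{dist}(x,x')\ge r'}\mu\{z:|s(x,z)-s(x',z)|\le\tau\}.$$

The function under the supremum is upper semicontinuous on a compact set, and decreases to zero with $\tau$ by (H1). Dini's theorem gives $\zeta(r',\tau)\to0$ as $\tau\to0$, for every $r'>0$.

Let $T=\lceil M/\epsilon_1\rceil$ and $r_0=r$. For $t=0,\dots,T-1$, choose first $\tau_t>0$ and then $r_{t+1}\in(0,r_t)$ such that:

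- $M\zeta(r_t,4\tau_t)\le\epsilon_1$ and $7MD\tau_t\le\epsilon_1$;
- moving each argument of $s$ by at most $r_{t+1}$ changes its value by at most $\tau_t$.

Now take $\delta\le\min(r_T,\tau_0,\dots,\tau_{T-1})$.

Call $(v,j)$ *ambiguous at scale $t$* if some $a\in\Lambda_v^j$ satisfies $r_{t+1}<\mathrm{dist}(a,x_v)\le r_t$. Each $(v,j)$ is ambiguous at no more than $M$ scales. We can therefore fix $t$ such that a uniform $(v,j)$ is ambiguous with probability at most $\epsilon_1$. Write $\tau=\tau_t$.

An edge of color $j$ is *misleading* if, for one of the two ways of naming its ends $v$ and $w$, some $a\in\Lambda_v^j$ satisfies

$$\mathrm{dist}(a,x_v)>r_{t+1}\quad\text{and}\quad|s(a,x_w)-y_{vw}|\le3\tau.$$

Up to $o(1)$ in total variation, a random edge of color $j$ is a uniform pair independent of the features, of $S_j$ and of the lists $\Lambda^j$. Its mark and measurement are drawn afresh. Unless $(v,j)$ is ambiguous, a candidate $a$ as above has $\mathrm{dist}(a,x_v)>r_t$. There are then two cases.

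- If the edge is valid, then $|s(a,x_w)-s(x_v,x_w)|\le4\tau$. By the law of large numbers, the fraction of items $w$ with this property is at most $\zeta(r_t,4\tau)+o(1)$ with high probability, simultaneously for the finitely many cells $a$ at distance more than $r_t$ from $x_v$. This case has probability at most $\epsilon_1+o(1)$.
- If the edge is an outlier, its measurement must fall in one of $M$ intervals of length $6\tau$. This has probability at most $7MD\tau\le\epsilon_1$.

Counting both directions, a random edge is misleading with probability at most $4\epsilon_1+o(1)$. **Put the set of misleading edges in the hint.** By subadditivity and concavity, this costs entropy at most $\mathbb E|E|\,h_2(5\epsilon_1)$.

An edge $vw$ of color $j$ is *good* if it is valid and not misleading, if $v,w\in S_j$, and if $a_v\in\Lambda_v^j$ and $a_w\in\Lambda_w^j$. By (4) and (7), the expected number of good edges is at least $(\beta\phi_d(\beta)^2/2-6\alpha\epsilon_1)n$. By lemma 2(iii), all good edges lie in the core of the valid graph. Hence at most $7\alpha\epsilon_1n$ core edges are not good, in expectation.

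Consider the components formed by the good edges on the vertex set of the core. Degrees in the core are at least $3$, so a tree component with $k$ vertices contains at least $k$ ends of core edges that are not good. Tree components thus cover at most $14\alpha\epsilon_1n$ vertices in expectation.

Every other component contains a cycle. There are $o(n)$ such components in expectation, because $G$ has boundedly many cycles of each fixed length in expectation. **Put one vertex of each, with its cell, in the hint.** This is a word over a fixed alphabet with $o(n)$ non-blank letters in expectation, so its entropy is $o(n)$.

The decoder starts with $\hat x_v=a_v$ at these vertices, and repeats the following step as long as possible. Suppose $w$ is decoded, $v$ is not, and $vw$ is a non-misleading edge of some color $j$. If some $a\in\Lambda^j_v$ satisfies $|s(a,\hat x_w)-y_{vw}|\le2\tau$, set $\hat x_v=a$.

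By induction, every decoded item has $\mathrm{dist}(\hat x_v,x_v)\le r_{t+1}$. Indeed, an accepted $a$ satisfies $|s(a,x_w)-y_{vw}|\le3\tau$, and the edge is not misleading. Along a good edge the step is always possible, since $|s(a_v,\hat x_w)-y_{vw}|\le\tau+\delta$. So every component with a cycle is entirely decoded.

The landmarks cost $O(\log n)$, so the whole hint has entropy at most $\frac\alpha2h_2(5\epsilon_1)n+o(n)$. Taking $\epsilon_1$ small proves proposition 2. ∎

### 4.4 From positions to labels

If $\beta<c_d$, apply lemma 3 to the best constant guess, with no hint.

Let $\beta>c_d$ and let $\epsilon$ be small. Choose a compact set $\mathcal X^\circ$ as in the definition of $\mathcal P_d$, with $\mu(\mathcal X^\circ)\ge1-\epsilon$. Put in the hint the set of the first $\lfloor(1-2\epsilon)n\rfloor$ items lying in $\mathcal X^\circ$. This set exists with high probability, and costs at most $nh_2(2\epsilon)+o(n)$. Conditionally on it, these items are i.i.d. from $\mu(\cdot\mid\mathcal X^\circ)$. Proposition 2 applies to them, with $\beta'=(1-2\epsilon)\beta>c_d$ in place of $\beta$.

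Let $f_*$ be a Bayes classifier. Choose compact sets $K_\sigma\subset\{f_*=\sigma\}$ of total measure at least $1-\epsilon$, and take $r$ less than half the distance between any two of them. Give each decoded item the label of the set $K_\sigma$ nearest to $\hat x_v$, and give every other item the best constant guess. A decoded item with $x_v\in\bigcup_\sigma K_\sigma$ receives $f_*(x_v)$.

Given the features, the labels are independent of the decoding. Decoding such an item therefore gives it the smallest possible conditional error, whether or not it lies in the core. The core is independent of the features of the retained items. Hence this rule has average error at most

$$\psi_d(\beta')R_*+(1-\psi_d(\beta'))R_0+O(\epsilon)+o(1).$$

Apply lemma 3, and let $n\to\infty$, then $\delta\to0$, then $\epsilon\to0$. ∎

## 5 Proof of proposition 1

We write $h$ for differential entropy.

**Lemma 4.** *Let $x$ have a bounded density on $[0,1]^k$. Let $z$ be independent of $x$, with a bounded density on a finite disjoint union of closed cubes. Let $F(x,z)\in\mathbb R^k$ be analytic near these domains, with $\Delta=|\det D_xF(x,z)|>0$ almost surely. Then $h(F(x,z)\mid z)>-\infty$.*

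*Proof.* The logarithm of the modulus of a nonzero analytic function is locally integrable, so $\mathbb E|\log\Delta|<\infty$. Let $m\ge0$ be the least integer with $2^{-m}\le c\Delta$, and let $I$ be the dyadic cube of side $2^{-m}$ containing $x$. Since $\mathbb E\,m<\infty$, we have $H(I)<\infty$.

The least singular value of $D_xF(x,z)$ is at least a constant times $\Delta$, and second derivatives are bounded. So $F(\cdot,z)$ is injective on $I$ if $c$ is small. A change of variables gives

$$h(F\mid z)\ge h(F\mid I,z)=h(x\mid I,z)+\mathbb E\log\Delta\ge h(x)-H(I)+\mathbb E\log\Delta>-\infty.\qquad∎$$

**Case (a).** Work in a chart of dimension $k\le d$, and fix a component $\mathcal X'$ of positive measure. We claim that, for almost every $x$, the gradients $\nabla_xs(x,z)$ with $z\in\mathcal X'$ span $\mathbb R^k$.

Let $m$ be their maximal rank, attained at $\bar x$ by $z_1,\dots,z_m$. If $m<k$, there is a curve through $\bar x$ on which all the $s(\cdot,z_i)$ are constant. Near $\bar x$, every gradient lies in the span of these $m$ gradients. So $s(\cdot,z)$ is constant on the curve for every $z\in\mathcal X'$, contradicting (H1). Thus $m=k$, and the claim follows by analyticity.

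For such an $x$, the set of $z\in\mathcal X'$ whose gradient lies in a given proper subspace is a proper analytic subset, and has measure zero. This proves:

$(\ast)$ *Starting from any fixed family of vectors, adding the gradients $\nabla_xs(x_0,x_i)$, $i=1,2,\dots$, almost surely raises the rank by one at each step, until it reaches $k$.*

Choose finitely many disjoint closed coordinate cubes carrying almost all of $\mu$. Within them, choose a compact set $\mathcal X^\circ$ of almost full measure on which the density is bounded, and condition $\mu$ on it. Condition (H1) is preserved. Grids of mesh proportional to $\delta$ give a $\delta$-partition.

Condition on the cube containing $x_0$, which costs bounded entropy, and let $k$ be its dimension. Then $H(a_0)\le k\log(1/\delta)+C$. By $(\ast)$, lemma 4 applies to $F=(s(x_0,x_i))_{i\le k}$. Rounding a vector of $\mathbb R^k$ to the grid $\delta\mathbb Z^k$ leaves entropy at least $h+k\log(1/\delta)$. Passing from $\tilde y$ to $\kappa$, we obtain

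$$H\big((\kappa(a_0,a_i))_{i\le k}\mid a_1,\dots,a_d\big)\ge k\log(1/\delta)-C.$$

These values are functions of $a_0,\dots,a_d$, so subtracting this bound from the bound on $H(a_0)$ gives (H2).

**Case (b).** Letting $t\to0$ gives (H1). For a small constant $c$, the Voronoi cells of a maximal $c\delta$-separated set form a $\delta$-partition. Call a cell $a$ compatible if $\kappa(a,a_i)=\kappa(a_0,a_i)$ for all $i\le d$. This forces $|s(a,x_i)-s(x_0,x_i)|\le4\delta$ for all $i\le d$.

There are $O(1)$ cells within distance $\delta$ of $x_0$. For $m\geq 0$, there are $O(2^{md_0})$ cells at distance between $2^m\delta$ and $2^{m+1}\delta$, and each is compatible with probability $O(2^{-m\gamma d})$. The expected number of compatible cells is therefore bounded, and Jensen's inequality gives (H2). ∎

## 6 Proof of theorems 2 and 3

Since outliers carry no information here, we reveal and delete them, so that $G\sim\mathcal G(n,\beta/n)$. In both theorems $\mu$ has compact support, and we restrict $\mathcal X$ to it.

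We will choose a function $\xi$ such that $\xi(x_0)$ is uniform on $[0,1]$. Let $u(x)$ consist of the first $T$ digits of $\xi(x)$ in base $q$, and write $u_i=u(x_i)$. The family consists of $T$ balanced labelings, in the $t$-th of which the label $\sigma^t_i$ is the $t$-th digit of $u_i$.

### 6.1 A general bound

**Lemma 5.** *Let $d'\le d$. Suppose that, for some probability measure $\nu$ on $\mathbb R$, both quantities*

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}((s(x_0,x_i))_{i\le d}\mid x_1,\dots,x_d)\,\big\|\,\nu^{\otimes d}\big),$$
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}((s(x_0,x_i))_{i\le d'}\mid u_0,x_1,\dots,x_{d'})\,\big\|\,\nu^{\otimes d'}\big)$$

*are at most $B$. Let $S,U$ be disjoint sets with $\mathcal L\subset S\cup U$, determined by $G$, $\mathcal L$ and independent randomness. Suppose the edges not inside $S$ can be assigned to endpoints outside $S$, at most $d$ to each vertex and at most $d'$ to each vertex of $U$. Then, for large $n$, the expected number of errors of any algorithm on $U\setminus\mathcal L$, averaged over the $T$ labelings, is at least*

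$$(1-1/q)\,\mathbb E|U\setminus\mathcal L|-n\sqrt{(B+C)/T},$$

*where $C$ depends only on $\beta$ and $d$.*

*Proof.* Condition on $\mathcal L$ and the independent randomness. Take a $\delta$-partition on whose cells $u$ is constant. Apply lemma 1 with $V=[n]$ and the given assignment. The function $g_{t_v}$ is the identity on $S$, is $u$ on $U$, and is constant elsewhere.

Let $m$ be the number of assigned edges, and $\boldsymbol\kappa$ their $\kappa$-values. Then $O=(a_S,u_U,\boldsymbol\kappa)$. Since $H(O\mid G)=nH(a_0)-H(a\mid G,O)$, lemma 1 gives

$$H(O\mid G)\ge\mathbb E\Big[|S|H(a_0)+|U|H(u_0)+\sum_{v\notin S}H\big((\kappa(a_0,a_i))_{i\le k_v}\mid g_{t_v}(a_0),a_1,\dots,a_{k_v}\big)\Big]-Cn.$$

Let $\nu_\delta$ be the image of $\nu$ under rounding down to $\delta\mathbb Z$, and put $\lambda=-\mathbb E\log\nu_\delta(\tilde y_{01})$. By data processing, for $v\notin S$,
$$H\big((\tilde y_{0i})_{i\le k_v}\mid g_{t_v}(a_0),x_1,\dots,x_{k_v}\big)\ge k_v\lambda-B.$$
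Each term of the sum above is therefore at least $k_v(\lambda-\log7)-B$. On the other hand, $H(\tilde y_{01})\le\lambda$, so

$$H(a_S,\boldsymbol\kappa\mid G)\le\mathbb E\big[|S|H(a_0)+m(\lambda+\log7)\big].$$

Subtracting, and using $\sum_vk_v=m$, we get $I(u_U;a_S,\boldsymbol\kappa\mid G)\le(B+C)n$ for a larger $C$. The pair $(a_S,\boldsymbol\kappa)$ determines $u_S$, and determines each measurement up to $7$ values. Enlarging $C$ again,

$$I(u_U;\,y,u_S\mid G)\le(B+C)n.$$

All digits of all items are independent, and mutual information is superadditive over independent inputs. Hence, with the informations computed for a fixed $G$,

$$\mathbb E\sum_{t\le T}\ \sum_{v\in U\setminus\mathcal L}I\big(\sigma_v^t;\ y,u_S,\sigma^t_{U\cap\mathcal L}\big)\le(B+C)n.$$

The variables after the semicolon determine all measurements and labels seen in problem $t$. By Pinsker's inequality, information $I$ allows a uniform label to be guessed with probability at most $1/q+\sqrt I$. The Cauchy–Schwarz inequality completes the proof. ∎

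### 6.2 Proof of theorem 2

Let $\mu$ be uniform on $[1,2]^d\subset(0,\infty)^d$. Let $\xi(x)$ be the first coordinate minus one, and put

$$s(x,x')=\cos(2\pi K\langle x,x'\rangle),\qquad K\ge1.$$

If $s(x,\cdot)=s(x',\cdot)$ on a set of positive measure, analyticity forces $x'=\pm x$, hence $x'=x$. These problems thus belong to $\mathcal P_d$ by proposition 1(a).

Let $A$ be the matrix with rows $x_1,\dots,x_d$. Given $u_0$, the point $x_0$ is uniform on a box $R$ of volume $q^{-T}$. The density of $KAx_0$ modulo $\mathbb Z^d$ at a point $\vartheta$ is

$$\frac{\#\big((\vartheta+\mathbb Z^d)\cap KAR\big)}{\mathrm{vol}(KAR)}.$$

For invertible $A$, this tends to $1$ uniformly in $\vartheta$ as $K\to\infty$. It is always at most $(5d)^dq^T/|\det A|$, whose logarithm is integrable. By dominated convergence, the expected divergence from the uniform law tends to zero.

Let $\nu$ be the law of the cosine of a uniform angle. For every $T$, data processing now gives a $K$ for which the second quantity in lemma 5, with $d'=d$, is at most $1$. The first is no larger, by convexity. So we may take $B=1$.

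Let $S$ be the core if $\beta>c_d$, and $S=S(G)$ if $\beta<c_d$. Let $U=[n]\setminus S$. Lemma 2(ii) provides the assignment. By the size of the core and lemma 2(iv),
$$\mathbb E|U\setminus\mathcal L|=(1-\eta)(1-\psi_d(\beta)+o(1))n.$$
Divide the bound of lemma 5 by the number of unlabeled items, and take $T$ large. ∎

### 6.3 Proof of theorem 3

Split the support of $\mu$ into finitely many Borel pieces, each inside a coordinate cube $[0,1]^d$. Let $x^{(1)}$ be the first coordinate of $x$ in the cube of its piece. Let $\xi(x)$ be the distribution function of $x_0^{(1)}$ evaluated at $x^{(1)}$. By $(\ast)$, lemma 4 applies on each piece to both maps

$$\big(s(x_0,x_1),\dots,s(x_0,x_d)\big)\quad\text{and}\quad\big(x_0^{(1)},s(x_0,x_1),\dots,s(x_0,x_{d-1})\big).$$

Since $x_0^{(1)}\in[0,1]$, the differential entropy of $(s(x_0,x_i))_{i\le d-1}$ given $x_0^{(1)},x_1,\dots,x_{d-1}$ is finite. Conditioning on $u_0$ in place of $x_0^{(1)}$ can only increase it. So the two divergence bounds of lemma 5 hold with $\nu$ uniform on $[-1,1]$, with $d'=d-1$, and with $B$ independent of $T$.

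Let $\mathcal L'$ be a uniform set of $\lfloor\eta n\rfloor$ unlabeled items. Form $\Gamma$ by adding to $G$ a loop at each item of $\mathcal L\cup\mathcal L'$. Let $S$ be the *smallest* maximizer for $\Gamma$, and put $U=(\mathcal L\cup\mathcal L')\setminus S$. In the assignment of lemma 2(ii), each vertex of $U$ receives its own loop, and hence at most $d-1$ edges of $G$. Thus lemma 5 applies.

It remains to bound $\mathbb P(v\in S)$ for a uniform $v\in\mathcal L'$. Let $\Gamma^-$ be $\Gamma$ without the loop at $v$. If $v\in S$, then every maximizer contains $v$, so $\mathrm{ex}(\Gamma^-)<\mathrm{ex}(\Gamma)$. By lemma 2(iii), this implies $v\in S(\Gamma^-)$, and also $S(\Gamma^-)\subset S(\Gamma)$. Given $\Gamma^-$, the item $v$ is uniform among the vertices without a loop. Therefore

$$\mathbb P(v\in S)\le\frac{\mathbb E|S(\Gamma)|}{(1-2\eta)n}.$$

Let $G'\sim\mathcal G(n,\sqrt\eta/n)$ be independent of everything else. The number of new edges that $G'$ places inside $S(\Gamma)$ is at most

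$$\mathrm{ex}(\Gamma\cup G')-\mathrm{ex}(\Gamma)\le\mathrm{ex}(G\cup G')-\mathrm{ex}(G)+2\eta n.$$

Taking expectations and using the derivative of (3) gives

$$\limsup_{n\to\infty}\mathbb E(|S(\Gamma)|/n)^2\le\phi_d(\beta+\sqrt\eta)^2+4\sqrt\eta.$$

For small $\eta$ and large $n$, we thus have $\mathbb P(v\in S)\le\phi_d(\beta)+\epsilon/2$. The expected error rate on $\mathcal L'$ equals $\mathrm{err}$, and $U\setminus\mathcal L=\mathcal L'\setminus S$. Divide the bound of lemma 5 by $|\mathcal L'|$, and take $T$ large. ∎
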